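\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,booktabs}
\usepackage[margin=20mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Causal Bandits with Feedback Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A causal graph allows a learner to find the best of exponentially many interventions with few experiments. Existing guarantees of this kind require the graph to be acyclic. With feedback loops, there is no order along which estimates can be propagated, and the mechanisms may not be identifiable at all.

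We propose an algorithm for an arbitrary directed graph and an arbitrary set of interventions, where an experiment reveals a single snapshot of the equilibrium. Let $N$ be the number of nodes, $C$ the number of parameters, and $T$ the number of experiments. If the equilibrium is the unique solution of structural equations, the simple regret is $\tilde O(C/\sqrt T)$. If it is the steady state of asynchronous dynamics with mixing time $\tau$, the simple regret is $\tilde O(CN\tau/\sqrt T)$. In both cases the algorithm tries only $O(C\log T)$ distinct interventions and learns the joint distribution under all of them. We also prove a lower bound, which shows that the minimax regret of the asynchronous model with bounded in-degree is $\tilde\Theta(N^2\tau/\sqrt T)$. In contrast, exponentially many experiments are necessary if the equations may have two solutions, or if the nodes are updated synchronously.
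\end{abstract}

\section{Introduction}
In a multi-armed bandit problem without further structure, finding a good arm takes a number of experiments proportional to the number of arms. The causal bandit framework of Lattimore et al.~\cite{llr} avoids this cost by viewing arms as interventions on a causal graph. Different interventions share the same local mechanisms, so an experiment with one of them is informative about the others.

Yabe et al.~\cite{yabe} showed that this idea works for an arbitrary set $\cA$ of interventions, whose effects may travel through the whole graph. For a directed acyclic graph (DAG) with $N$ binary nodes and $C$ unknown parameters, their simple regret after $T$ experiments is
\[
O\Big(\sqrt{\max\{\gamma^*,N\}\log(|\cA|T)/T}+NC^7\log T/T\Big),\qquad\gamma^*\le NC.
\]
Their algorithm visits the nodes in topological order and estimates each mechanism by the conditional frequency of a node given its parents.

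Many systems that one would like to control are not acyclic. Consider choosing a combination of genes to knock out so that a target gene is expressed. Genes regulate one another in loops, so the effect of a knockout circulates until the cell settles into a new equilibrium. Measuring the cell destroys it, and hence each experiment yields only one snapshot of that equilibrium. In such a system there is no topological order. Moreover, a conditional frequency no longer estimates a mechanism, because a node influences its own parents. It is therefore unclear whether the graph still saves experiments.

\paragraph{Main contribution}
This paper gives, to our knowledge, the first regret bounds for causal bandits with cycles. We treat two standard meanings of a cyclic causal model. The set $\cA$ is arbitrary, and we assume no identifiability, faithfulness, positivity, or reversibility.
\begin{itemize}
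\item In the \emph{structural model}, the observation is the unique solution of a system of random equations. We obtain regret $O(C\log T/\sqrt T)$. This model contains that of \cite{yabe}. For bounded in-degree the bound is $O(N\log T/\sqrt T)$, with no additive term and no dependence on $|\cA|$.
\item In the \emph{asynchronous model}, nodes respond to their parents at random times, and the observation is a sample from the steady state. We obtain regret $O(CN\tau\log^{3/2}T/\sqrt T)$, where $\tau$ bounds the mixing time.
\item We prove the lower bound $\Omega(\min\{1,N^2\tau/\sqrt T\})$ for the asynchronous model with in-degree nine. It holds for every $T$, and for $\tau$ ranging from logarithmic to exponential in $N$. Thus $\tilde\Theta(N^4\tau^2/\varepsilon^2)$ experiments are necessary and sufficient for regret $\varepsilon$.
\item We show that $2^{\Omega(N)}$ experiments are necessary if the equations may have two solutions, or if the updates are synchronous or follow a fixed sweep, even with rapid mixing.
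\end{itemize}

The main difficulty is that the parameters cannot be estimated, while the equilibrium is a highly nonlinear function of them. Our algorithm looks instead for an intervention on which two plausible models disagree, and performs it. At least one of the two is refuted. In both models the refutation can be written as a \emph{linear} inequality in $2C$ coordinates that all interventions share, and this limits the number of disagreements to $\tilde O(C)$. The lower bound exploits the fact that a snapshot does not reveal how fast a uniformly distributed bit is flipping.

\paragraph{Related studies}
Work after \cite{yabe} has treated gap-dependent bounds \cite{xiong}, parametric mechanisms \cite{feng,varici}, Bayesian algorithms \cite{elahi}, and unknown graphs \cite{skeleton,shah}, all on DAGs. Acharya et al.~\cite{acharya} learn all interventional distributions of a DAG when every intervention is available. Cyclic structural models are developed in \cite{bongers,ferradini}, and the factorization \eqref{eq:fact} below is known; see \cite{ferradini}. Hyttinen et al.~\cite{hyttinen} identify linear cyclic models from experiments. Our asynchronous model is a continuous-time Bayesian network \cite{nodelman}, for which Linzner and Koeppl~\cite{linzner} design interventions when trajectories are observed. Closest to our setting, Dettmer et al.~\cite{dettmer} and Lorch et al.~\cite{lorch} fit dynamics to steady-state samples through the stationarity equations of \cite{hansen}. Lorch et al.\ find empirically that their stationary diffusions predict unseen interventions, and suggest that less than identifiability may suffice. Theorem~\ref{thm:upper} proves such a statement for binary networks and adaptively chosen experiments.

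Several of our tools are borrowed. Eliminating models by linear tests, and counting the eliminations by a volume argument, comes from reinforcement learning \cite{jiang,sun,du}. Likelihood confidence sets are combined with such an argument in \cite{liu}. Comparing steady states through a Poisson equation is Stein's method, as in \cite{bresler}. Our lower bound uses the dual-rail handshake of asynchronous circuits \cite{sparso}, and its last step resembles the burn-in arguments of \cite{rajaraman}.

\paragraph{Outline}
Section~\ref{sec:problem} defines the problem. Section~\ref{sec:alg} describes the algorithm and states the results, which are proved in Section~\ref{sec:proofs}.

\section{Causal bandit problem with feedback loops}\label{sec:problem}
Let $G$ be a directed graph on $v_1,\dots,v_N$, in which cycles and self-loops are allowed. Node $v_n$ carries a binary variable $V_n$, and $\cP_n$ is the index set of its parents. Put $C=\sum_n2^{|\cP_n|}$. The \emph{table} of $v_n$ gives the probability $\alpha_n(b\mid\pi)$ that its mechanism returns $b\in\{0,1\}$ on input $\pi\in\{0,1\}^{\cP_n}$. We regard the collection $\alpha$ of all tables as a vector in $[0,1]^{2C}$ with coordinates $(n,\pi,b)$.

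We are given $G$ and a set $\cA\subseteq\{*,0,1\}^N$. An intervention $A\in\cA$ leaves the nodes in $I_A=\{n:A_n=*\}$ free and holds every other $V_n$ at $A_n$. Let $\Omega_A\subseteq\{0,1\}^N$ be the set of states consistent with $A$. Each model below specifies a set $\Theta$ of admissible $\alpha$, and a distribution $P^\alpha_A$ on $\Omega_A$ for $\alpha\in\Theta$ and $A\in\cA$. We write $\TV$ for total variation distance.

\paragraph{Structural model}
In each experiment the nodes independently draw random functions $f_n:\{0,1\}^{\cP_n}\to\{0,1\}$ with $\Prob(f_n(\pi)=b)=\alpha_n(b\mid\pi)$. For each $A\in\cA$, the equations $x_n=f_n(x_{\cP_n})$, $n\in I_A$, are assumed to have exactly one solution in $\Omega_A$ almost surely. This solution is observed. A given state is observed if and only if it satisfies every equation, so
\begin{equation}\label{eq:fact}
P^\alpha_A(x)=\prod_{n\in I_A}\alpha_n(x_n\mid x_{\cP_n}),\qquad x\in\Omega_A.
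\end{equation}
We let $\Theta$ consist of all $\alpha$ for which \eqref{eq:fact} sums to one for every $A\in\cA$. On a DAG this is no restriction, and we recover the setting of \cite{yabe}.

With cycles, the factors in \eqref{eq:fact} need not be conditional probabilities. For example, let $V_1$ be a fair coin. If $V_1=0$, let $V_2$ be a fair coin and let $V_3$ copy it; if $V_1=1$, exchange their roles. Then $V_2$ always equals its parent $V_3$, although its table has entries $1/2$.

\paragraph{Asynchronous model}
Each free node has an independent Poisson clock of rate one. When the clock rings, the node redraws its value from its table, given the current values of its parents. This is a Markov chain on $\Omega_A$ with generator
\begin{equation}\label{eq:gen}
L^\alpha_Ah(x)=\sum_{n\in I_A}\alpha_n(1-x_n\mid x_{\cP_n})\big(h(x^{n})-h(x)\big),
\end{equation}
where $x^n$ is $x$ with coordinate $n$ flipped. The chain is \emph{$\tau$-mixing} if its distributions at time $\tau$ from any two initial states are within $1/2$ in total variation. Given $\tau\ge1$, we let $\Theta$ consist of all $\alpha$ for which the chain is $\tau$-mixing under every $A\in\cA$. Then $P_A^\alpha$ is the unique stationary distribution. Halving all flip rates changes none of these distributions, so $\alpha$ is in general not identifiable.

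\paragraph{Regret}
The true $\alpha^*\in\Theta$ is unknown. In each of $T$ experiments, the learner adaptively chooses $A\in\cA$ and receives a fresh sample from $P_A^*:=P_A^{\alpha^*}$. It then outputs $\hat A\in\cA$. With $\mu(A)=P_A^*(V_N=1)$, the simple regret is
\[
R_T=\max_{A\in\cA}\mu(A)-\E[\mu(\hat A)].
\]
Throughout, $N\ge3$, $T\ge2$, and logarithms are natural unless a base is shown.

\section{Proposed Algorithm}\label{sec:alg}
\subsection{Outline of the proposed algorithm}
Algorithm~\ref{alg} runs at most $K$ stages of $M$ experiments each, where
\[
K=\lceil12C\log T\rceil,\qquad M=\lfloor T/K\rfloor.
\]
For the upper bounds we assume $T\ge K$, since they are trivial otherwise. Then $N\le C\le K\le T$, $T\ge13$, and $M\ge T/(2K)$. The algorithm keeps a set $\Theta_k$ of plausible models. It stops when all of them agree within $\varepsilon$ on every intervention. The value of $\varepsilon$ and the update of $\Theta_k$ are given in the next two subsections.

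\begin{algorithm}[ht]
\caption{Causal bandit with feedback loops}\label{alg}
\begin{algorithmic}[1]
\STATE $\Theta_1\leftarrow\Theta$, and let $\hat\alpha\in\Theta$ be arbitrary
\FOR{$k=1,\dots,K$}
\STATE Look for $A_k\in\cA$ and $\alpha',\alpha''\in\Theta_k$ with $\TV(P^{\alpha'}_{A_k},P^{\alpha''}_{A_k})>\varepsilon$
\STATE If there are none, set $\hat\alpha$ to any element of $\Theta_k$ (if it has one) and leave the loop\label{line:stop}
\STATE Perform $A_k$ for $M$ experiments and observe $x_{k,1},\dots,x_{k,M}$
\STATE Compute $\Theta_{k+1}$ by \eqref{eq:upS} or \eqref{eq:upD}
\ENDFOR
\STATE \textbf{return} $\hat\alpha$ and an $\hat A\in\cA$ that maximizes $P^{\hat\alpha}_A(V_N=1)$
\end{algorithmic}
\end{algorithm}

\subsection{Update in the structural model}
By \eqref{eq:fact}, the log-likelihood is linear in the logarithms of the table entries. We use a clipped and rounded version of them. Let $B=N+2T$. Define $\psi(\alpha)\in[0,B]^{2C}$ by letting its coordinate $(n,\pi,b)$ be $\min\{-\log\alpha_n(b\mid\pi),B\}$, rounded down to a multiple of $1/(4NT^2)$.

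For $n\in I_{A_k}$, let $u_k(n,\pi,b)$ be the fraction of samples of stage $k$ with $x_{\cP_n}=\pi$ and $x_n=b$. For other $n$, let it be zero. With $w=5K/M$ and $\varepsilon=\sqrt{28w}$, put
\begin{equation}\label{eq:upS}
\Theta_{k+1}=\Big\{\alpha\in\Theta:\ \sum_{i\le k}\ip{u_i}{\psi(\alpha)}\le\min_{\tilde\alpha\in\Theta}\sum_{i\le k}\ip{u_i}{\psi(\tilde\alpha)}+w\Big\}.
\end{equation}

\subsection{Update in the asynchronous model}
Here the likelihood has no useful form, but the generator \eqref{eq:gen} is linear in $\alpha$. For $\alpha\in\Theta$ and $F\subseteq\Omega_A$, define
\[
h^\alpha_{A,F}=\int_0^\infty\big(e^{tL_A^\alpha}\mathbf 1_F-P_A^\alpha(F)\big)\,dt.
\]
Before the experiments of stage $k$, fix a set $F_k$ with $P^{\alpha'}_{A_k}(F_k)-P^{\alpha''}_{A_k}(F_k)>\varepsilon$. Let $\hat p_k$ be the observed frequency of $F_k$. Choose $\alpha^{(k)}\in\{\alpha',\alpha''\}$ with
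\begin{equation}\label{eq:refuted}
\big|P^{\alpha^{(k)}}_{A_k}(F_k)-\hat p_k\big|>\varepsilon/2,
\end{equation}
and let $h_k=h^{\alpha^{(k)}}_{A_k,F_k}$. Let $u_k\in\mathbb R^{2C}$ be the coefficient vector of the linear function
\[
\alpha\mapsto\ip{u_k}{\alpha}=\frac1M\sum_{j=1}^ML^\alpha_{A_k}h_k(x_{k,j}).
\]
With $w=N\tau\sqrt{8\log(4KT)/M}$ and $\varepsilon=10w\sqrt K$, put
\begin{equation}\label{eq:upD}
\Theta_{k+1}=\{\alpha\in\Theta_k:\ |\ip{u_k}{\alpha}|\le w\}.
\end{equation}

\subsection{Regret bounds}
\begin{thm}\label{thm:upper}
For every directed graph $G$ and every $\cA$, Algorithm~\ref{alg} uses at most $K$ distinct interventions. With probability at least $1-1/T$, it satisfies $\TV(P_A^{\hat\alpha},P_A^*)\le\varepsilon$ for all $A\in\cA$. Consequently $R_T\le2\varepsilon+1/T$, and with absolute constants,
\[
R_T=O\Big(\frac{C\log T}{\sqrt T}\Big)\ \text{ (structural)},\qquad
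R_T=O\Big(\frac{CN\tau\log^{3/2}T}{\sqrt T}\Big)\ \text{ (asynchronous)}.
\]
\end{thm}

For bounded in-degree we have $C=O(N)$. The second bound is then optimal in $N$, $\tau$, and $T$ simultaneously, up to the factor $\log^{3/2}T$.

\begin{thm}\label{thm:lower}
There is a constant $c>0$ with the following property. For every sufficiently large $N$, there are a graph on $N$ nodes with in-degree at most nine and a set $\cA$ such that, for all $T$ and all $\tau\in[c^{-1}\log N,\ e^{cN}]$, every algorithm for the asynchronous model has
\[
R_T\ge c\min\big\{1,\ N^2\tau/\sqrt T\big\}\quad\text{for some }\alpha^*\in\Theta.
\]
\end{thm}

Small changes to either model make the problem exponentially hard.

\begin{prop}\label{prop:exp}
Let $m\ge2$ be a power of two. In each setting below, there are a graph with at most $4m$ nodes and in-degree at most three, and a set $\cA$, on which every algorithm has worst-case regret at least $\frac12(1-(T+1)2^{-m})$.
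\begin{enumerate}
\item[(i)] The structural equations have one or two solutions, and a uniformly random solution is observed.
\item[(ii)] Time is discrete. In each step, all free nodes redraw their values, either simultaneously or one by one in a prescribed order. The chain is exactly stationary after $2+\log_2m$ steps, and a stationary state is observed.
\end{enumerate}
\end{prop}

On the other hand, polynomial bounds survive without knowledge of the graph.

\begin{cor}\label{cor:unknown}
Suppose that $G$ is unknown and has in-degree at most a known $d\le N$. Then Theorem~\ref{thm:upper} holds with $C$ replaced by $N\binom Nd2^d$.
\end{cor}

\begin{rmk}
Our bounds concern the number of experiments. We do not claim that the search in Algorithm~\ref{alg} can be carried out in polynomial time. Even on a known DAG with known tables, maximizing $\mu$ over all assignments to the source nodes contains circuit satisfiability.
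\end{rmk}

\section{Proofs}\label{sec:proofs}
Section~\ref{sec:tech} collects two standard lemmas. Sections~\ref{sec:S} and~\ref{sec:D} analyze the two updates, and Section~\ref{sec:main} derives the upper bounds. The lower bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:exp}.

Call a run of Algorithm~\ref{alg} \emph{successful} if it leaves the loop at Line~\ref{line:stop} in some stage $k$ with $\alpha^*\in\Theta_k$. A stage is \emph{executed} if its experiments are performed.

\subsection{Technical lemmas}\label{sec:tech}
The first lemma is the elliptical potential argument.

\begin{lem}\label{lem:count}
Let $r>0$, and let $u_k,z_k\in\mathbb R^p$ satisfy $\|u_k\|_\infty\le U$ and $\|z_k\|_\infty\le U'$ for $k=1,\dots,K$. Suppose that for every $k$,
\[
\sum_{i<k}\ip{u_i}{z_k}^2\le r^2\qquad\text{and}\qquad|\ip{u_k}{z_k}|\ge2r.
\]
Then $3^K\le\big(1+Kp(UU'/r)^2\big)^p$.
\end{lem}
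\begin{proof}
Let $\lambda=r^2/(pU'^2)$ and $\Lambda_k=\lambda I+\sum_{i<k}u_iu_i^\top$. Then $z_k^\top\Lambda_kz_k\le2r^2$, so the Cauchy--Schwarz inequality gives $u_k^\top\Lambda_k^{-1}u_k\ge2$. Hence $\det\Lambda_{k+1}\ge3\det\Lambda_k$, and
$3^K\lambda^p\le\det\Lambda_{K+1}\le(\operatorname{tr}\Lambda_{K+1}/p)^p\le(\lambda+KU^2)^p$.
\end{proof}

\begin{lem}\label{lem:poisson}
In the asynchronous model, $h=h^\alpha_{A,F}$ is well defined for $\alpha\in\Theta$. It satisfies $L_A^\alpha h=P_A^\alpha(F)-\mathbf 1_F$ and $|h(x)-h(y)|\le2\tau$ for all $x,y\in\Omega_A$.
\end{lem}
\begin{proof}
The largest total variation distance between the time-$t$ distributions from two initial states is submultiplicative in $t$. It is therefore at most $2^{-\lfloor t/\tau\rfloor}$, whose integral is $2\tau$. This gives convergence and the bound. The identity follows by integrating $\frac d{dt}e^{tL}\mathbf 1_F=Le^{tL}\mathbf 1_F$ with $L=L_A^\alpha$.
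\end{proof}

\subsection{Accuracy in the structural model}\label{sec:S}
For an executed stage $k$ and $\alpha\in\Theta$, put
\[
e_k(\alpha)=\ip{u_k}{\psi(\alpha)-\psi(\alpha^*)},\qquad d_k(\alpha)=\TV(P^\alpha_{A_k},P^*_{A_k}).
\]
We prove the usual likelihood-ratio inequality for every \emph{subset} of stages at once. This controls the negative terms $e_k(\alpha)$, so that Lemma~\ref{lem:count} can be applied directly to the empirical vectors $u_k$.

\begin{lem}\label{lem:like}
With probability at least $1-1/T$, every $\alpha\in\Theta$ and every set $S$ of executed stages satisfy
\begin{equation}\label{eq:like}
\sum_{k\in S}e_k(\alpha)\ge\sum_{k\in S}d_k(\alpha)^2-w.
\end{equation}
\end{lem}
\begin{proof}
For $x\in\Omega_A$, let $\bar P_A^\alpha(x)=\exp\big(-\sum_{n\in I_A}\psi(\alpha)(n,x_{\cP_n},x_n)\big)$. Clipping and rounding only increase the factors, and a clipped factor equals $e^{-B}$ before rounding. Thus
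\[
P_A^\alpha\le\bar P_A^\alpha\le e^{1/(4T^2)}(P_A^\alpha+e^{-B}).
\]
Since $2^Ne^{-B}\le1/(4T^2)$, the total mass of $\bar P_A^\alpha$ is at most $e^{1/(2T^2)}\le1+1/T^2$.

Let $\rho_k(\alpha)=\sum_x\sqrt{P^*_{A_k}(x)\bar P^\alpha_{A_k}(x)}>0$. Any two distributions satisfy $\sum\sqrt{PQ}\le\sqrt{1-\TV(P,Q)^2}$. Together with $\sqrt{\bar P}\le\sqrt P+\sqrt{\bar P-P}$ and the Cauchy--Schwarz inequality, this gives $\rho_k\le1-d_k^2/2+1/T$. Hence
\begin{equation}\label{eq:rho}
-2\log\rho_k(\alpha)\ge d_k(\alpha)^2-2/T.
\end{equation}

Next, $Me_k(\alpha)\ge\sum_j\log\big(P^*_{A_k}(x_{k,j})/\bar P^\alpha_{A_k}(x_{k,j})\big)$. Given the earlier stages, the variable $\xi_k=e^{-Me_k(\alpha)/2}\rho_k(\alpha)^{-M}$ therefore has mean at most one. Set $\xi_k=1$ if stage $k$ is not executed. Then $\E\prod_{k\in S}\xi_k\le1$ for each fixed $S\subseteq\{1,\dots,K\}$.

These variables depend on $\alpha$ only through $\psi(\alpha)$. Each coordinate of $\psi$ takes at most $1+4NT^2B\le1+12T^4\le T^5$ values. By Markov's inequality and a union bound over $\psi(\alpha)$ and $S$, with probability at least $1-1/T$,
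\[
\sum_{k\in S}e_k(\alpha)\ge-2\sum_{k\in S}\log\rho_k(\alpha)-\frac2M\log\big(2^KT^{10C+1}\big)
\]
for all $\alpha$ and all sets $S$ of executed stages. The last logarithm is at most $2K$. Now \eqref{eq:like} follows from \eqref{eq:rho} and $2K/T+4K/M\le w$.
\end{proof}

\begin{prop}\label{prop:S}
In the structural model, the run is successful with probability at least $1-1/T$.
\end{prop}
\begin{proof}
Assume \eqref{eq:like}. Taking $S=\{1,\dots,k\}$ shows that $\alpha^*\in\Theta_{k+1}$ after every executed stage. It remains to rule out that all $K$ stages are executed. Suppose that they are.

In stage $k$, one of $\alpha',\alpha''$ has $d_k>\varepsilon/2$; call it $\alpha^{(k)}$. Taking $S=\{k\}$ gives
\[
e_k(\alpha^{(k)})\ge\varepsilon^2/4-w=6w.
\]
Since $\alpha^{(k)}\in\Theta_k$, we have $\sum_{i<k}e_i(\alpha^{(k)})\le w$. By \eqref{eq:like}, the negative terms of this sum total at least $-w$. Hence $\sum_{i<k}|e_i(\alpha^{(k)})|\le3w$.

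Lemma~\ref{lem:count} now applies with $z_k=\psi(\alpha^{(k)})-\psi(\alpha^*)$, $p=2C$, $U=1$, $U'=3T$, and $r=3w\ge15K/T$. We have $Kp(UU'/r)^2\le2CT^4/(25K)\le T^4-1$, and thus $3^K\le T^{8C}$. This contradicts $K\ge12C\log T$.
\end{proof}

\subsection{Accuracy in the asynchronous model}\label{sec:D}
\begin{prop}\label{prop:D}
In the asynchronous model, the run is successful with probability at least $1-1/T$.
\end{prop}
\begin{proof}
The two candidates for $h_k$ are fixed before the experiments of stage $k$. Let $h$ be either of them. By stationarity, $L^{\alpha^*}_{A_k}h$ has mean zero under $P^*_{A_k}$. By Lemma~\ref{lem:poisson} and \eqref{eq:gen}, its absolute value is at most $2N\tau$. By Hoeffding's inequality, its sample mean exceeds $w$ in absolute value with probability at most $2\exp(-Mw^2/(8N^2\tau^2))=1/(2KT)$. So, with probability at least $1-1/T$, we have $|\ip{u_k}{\alpha^*}|\le w$ in all executed stages, and $\alpha^*$ is never removed.

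On this event, suppose that all $K$ stages are executed, and put $z_k=\alpha^{(k)}-\alpha^*$. Since $\alpha^{(k)}\in\Theta_k$, we have $|\ip{u_i}{z_k}|\le2w$ for $i<k$. Lemma~\ref{lem:poisson} gives the exact identity
\[
\ip{u_k}{\alpha^{(k)}}=P^{\alpha^{(k)}}_{A_k}(F_k)-\hat p_k.
\]
By \eqref{eq:refuted}, $|\ip{u_k}{z_k}|\ge\varepsilon/2-w\ge4w\sqrt K$. Lemma~\ref{lem:count} applies with $p=2C$, $U=2\tau$, $U'=1$, and $r=2w\sqrt K$. We have $Kp(UU'/r)^2=2C\tau^2/w^2\le CM\le T^2$. Again $3^K\le T^{8C}$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:unknown}}\label{sec:main}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In a successful run, both $\hat\alpha$ and $\alpha^*$ lie in the final set $\Theta_k$. Hence $\TV(P_A^{\hat\alpha},P_A^*)\le\varepsilon$ for all $A$, and $\mu(\hat A)\ge\max_A\mu(A)-2\varepsilon$. Propositions~\ref{prop:S} and~\ref{prop:D} give $R_T\le2\varepsilon+1/T$. Since $M\ge T/(2K)$, we have $\varepsilon\le17K/\sqrt T$ in the structural model and $\varepsilon\le40N\tau K\sqrt{\log(4KT)/T}$ in the asynchronous model.
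\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
Add ignored parents so that every parent set has size $d$, and let $\Theta$ contain the admissible models on all such graphs. Use coordinates $(n,\cP,\pi,b)$, where $\cP$ ranges over all sets of size $d$. For a given model, set the coordinates of both $\alpha$ and $\psi(\alpha)$ to zero whenever $\cP\ne\cP_n$. Define $u_k$ by the same formulas for every $\cP$. All inner products keep their meaning and all coordinate bounds are unchanged, so the proofs apply in dimension $2N\binom Nd2^d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We build a network that hides a string $s\in\{0,1\}^m$. The network repeatedly draws a biased bit, masks it by the parity of $m$ uniform data bits, waits for a time of order $\sigma$, and unmasks it to produce the reward. An intervention is a guess $a$ of $s$. Each wrong coordinate makes one data bit flip during the wait, which destroys the stored bit. A snapshot depends on $s$ only through the small amount of bias that survives. Here the \emph{bias} of a bit is $2\Prob(\text{bit}=1)-1$.

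\paragraph{Construction}
Let $m$ be the largest power of two with $4m+4\le N$. Let $\sigma\ge\log(6m)$ and $\delta\in(0,1/2]$. Using self-loops, we may prescribe the flip rate of each node as any $[0,1]$-valued function of its own value and its other parents.

A \emph{cell} is a pair of nodes. It is \emph{empty} in state $(0,0)$ and \emph{full} otherwise, and its \emph{value} is its second node. An empty cell is \emph{filled} with a possibly random bit as follows: it moves to $(1,0)$ at a rate equal to the probability that the bit is $0$, and to $(0,1)$ at a rate equal to the probability that it is $1$. A cell \emph{drains} if each of its nodes with value $1$ flips at rate one.

The network consists of
\begin{itemize}
\item inputs $X_1,\dots,X_m$, data bits $Z_1,\dots,Z_m$, and the target $Y=V_N$;
\item $m-1$ \emph{tree cells}, the internal vertices of a complete binary tree with leaves $Z_1,\dots,Z_m$;
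\item one more cell, the \emph{register}, and three nodes that encode a \emph{phase}.
\end{itemize}
For each $a\in\{0,1\}^m$ there is one intervention, which sets $X=a$ and holds any unused nodes at $0$. Table~\ref{tab} lists all transitions. Each phase change flips one node. The largest parent sets belong to the tree nodes, which read the phase, their own cell, and two children. So the in-degree is at most nine, and the graph does not depend on $s$, $\sigma$, or $\delta$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llp{7.4cm}p{4.8cm}}
\toprule
Phase&Code&Activity&Next phase\\
\midrule
Idle&000&$Z_i$ flips at rate $1/2$ if $X_i\ne s_i$.&Compute or Shuffle, each at rate $1/\sigma$\\
Shuffle&010&Every $Z_i$ is redrawn uniformly when its clock rings. All tree cells drain.&Idle, at rate $1/\sigma$\\
Compute&100&An empty tree cell with no empty child cell is filled with the XOR of its children's values.&Read, if the root is full\\
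Read&110&When its clock rings, $Y$ is redrawn. It equals root $\oplus$ register with probability $3/4$.&Clear\\
Clear&111&The register drains.&Write, if the register is empty\\
Write&011&The register, if empty, is filled with root $\oplus$ (a fresh bit of bias $\delta$).&Erase, if the register is full\\
Erase&001&A tree cell with no full child cell drains.&Idle, if the root is empty\\
(unused)&101&None.&Erase\\
\bottomrule
\end{tabular}
\caption{The hard instance. Phase changes have rate one unless another rate is shown.}\label{tab}
\end{table}

\begin{lem}\label{lem:mix}
There is an absolute constant $c_0\ge1$ such that the chain is $c_0\sigma$-mixing for all $a$ and $s$.
\end{lem}
\begin{proof}
Start from any state. In Compute, the time until the root is full is dominated by a maximum over at most $m$ leaf-to-root paths, where each path contributes a sum $\Sigma$ of $2\log_2m$ independent exponential variables of rate one. The same holds in Erase for the time until the root is empty. By Jensen's inequality, the expected maximum is at most $2\log(m\,\E e^{\Sigma/2})=6\log m$. Thus every visit to a phase has expected length $O(\sigma)$.

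Let $t'$ be the first exit from Idle after the first visit to Read. The number of phases visited before $t'$ has bounded mean, so $\E t'\le c_1\sigma$ for an absolute constant $c_1$. Consider the event that $Y$ is redrawn during that visit to Read, that its last draw is $1$, that the register is then filled with $1$, and that the exit at $t'$ leads to Shuffle. Its probability is at least $\frac12\cdot\frac14\cdot\frac14\cdot\frac12=\frac1{64}$. By Markov's inequality, it occurs together with $t'\le128c_1\sigma$ with probability at least $1/128$.

Put $t_0=(128c_1+1)\sigma$. Given the above, the phase remains Shuffle until $t_0$ with probability at least $e^{-t_0/\sigma}$. Independently, all data and tree clocks ring between $t'$ and $t_0$ with probability at least $1-3me^{-\sigma}\ge1/2$. The state at $t_0$ then has a fixed distribution: the phase is Shuffle, $Y=1$, the register is $(0,1)$, the tree is empty, and $Z$ is uniform. So the time-$t_0$ distributions from any two states are within $1-c_2$, for an absolute constant $c_2>0$. At time $\lceil1/c_2\rceil t_0$ they are within $1/e$.
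\end{proof}

Let $D$ be the Hamming distance between $a$ and $s$, and define
\[
\kappa=\frac1{1+\sigma m},\qquad\theta(D)=\frac\delta{2-\kappa+\sigma D}.
\]

\begin{lem}\label{lem:sim}
We have $\mu(a)=1/2+\theta(D)/4$. Moreover, a sample from the stationary distribution can be generated from two independent bits of bias $\theta(D)$, without any other knowledge of $s$.
\end{lem}
\begin{proof}
\emph{Change of variables.} The stationary distribution is unique. It is therefore supported on the states reachable from Idle with an empty tree and with the register in $(1,0)$ or $(0,1)$. In these states no cell is $(1,1)$. The root is the last tree cell to be filled and the last to be emptied. Hence the data bits change only while the whole tree is empty, and each full tree cell holds the parity of the data bits below it.

Let $Q$ record the phase and the set of full cells. Let $J\in\{0,1\}$ record whether $Y$ has been redrawn since the register was last filled. Let
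\[
W=\text{register}\oplus Z_1\oplus\dots\oplus Z_m,
\]
where $W$ keeps its previous value while the register is empty. The state of the network is a function of $(Q,W,Y,Z)$ and $a$.

The pair $(Q,J)$ is a Markov chain whose rates do not depend on $a$ or $s$. The tuple $(Q,J,W,Y)$ is also a Markov chain. Indeed, $W$ is drawn with bias $\delta$ when the register is filled, and it flips at rate $D/2$ in Idle and $m/2$ in Shuffle. A redrawn $Y$ equals $W$ with probability $3/4$. Each transition adds a fixed vector to $Z$ at a rate that does not depend on $Z$. Thus a stationary distribution of $(Q,J,W,Y)$, combined with an independent uniform $Z$, gives the stationary distribution of the network.

\emph{The bias of $W$.} Divide time into cycles at the moments when the register is filled. A cycle starts with a fixed value of $(Q,J)$ and a fresh $W$. It contains exactly one move from Idle to Compute, so its expected time in Idle is $\sigma$. Its expected number of visits to Shuffle is then one, and its expected time there is also $\sigma$.

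Let $o_1$ and $o_2$ be the expected integrals of $2W-1$ over the time spent in Idle and in Shuffle during a cycle. The product of $2W-1$ and the indicator of Idle vanishes at both ends of a cycle, so its jumps have expected sum zero. The same holds for Shuffle. Counting entries, exits, and flips of $W$ gives
\[
\delta+o_2/\sigma=(2/\sigma+D)\,o_1,\qquad o_1/\sigma=(1/\sigma+m)\,o_2.
\]
Hence $o_1/\sigma=\theta(D)$ and $o_2/\sigma=\kappa\theta(D)$. These are the time-averaged biases of $W$ in Idle and in Shuffle, each of which is a single value of $(Q,J)$. The bias at the move to Compute is also $o_1/\sigma=\theta(D)$. Before the first entry to Idle and after the move to Compute, $W$ is constant and $(Q,J)$ evolves independently of it.

\emph{The stationary distribution.} A redrawn $Y$ has bias $\theta(D)/2$. If a cycle starts with an independent $Y$ of this bias, it ends in the distribution in which it started. Its normalized expected occupation measure is then stationary. Under this measure, the law of $(Q,J)$ does not depend on $s$, and given $(Q,J)$ the following holds.
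\begin{itemize}
\item If $J=0$, then $W$ and $Y$ are independent and $Y$ has bias $\theta(D)/2$. The bias of $W$ is $\delta$, $\theta(D)$, or $\kappa\theta(D)$, and $Q$ determines which.
\item If $J=1$, then $W$ has bias $\theta(D)$, and $Y$ is a copy of $W$ flipped with probability $1/4$.
\end{itemize}
In both cases $Y$ has bias $\theta(D)/2$, which gives $\mu(a)$. The bias of a bit can be multiplied by any known factor in $[0,1]$ by keeping the bit with that probability and otherwise using a fair coin. So two bits of bias $\theta(D)$ suffice to generate $(W,Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\sigma=\tau/c_0,\qquad\delta=\min\Big\{\frac12,\ \frac{\sigma m^2}{250\sqrt T}\Big\}.
\]
We have $m>(N-4)/8$. For small $c$ and large $N$, the range of $\tau$ thus gives $\log(6m)\le\sigma\le e^{m/64}$. By Lemma~\ref{lem:mix}, all the instances lie in $\Theta$. Draw $s$ uniformly. By Lemma~\ref{lem:sim}, we may assume that an experiment returns two independent bits of bias $\theta(D)$.

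Call $a$ \emph{close} if $D<m/4$. We have $\theta(0)\ge\delta/2$, while $\theta(D)\le\delta/4$ for $D\ge m/4$. An output that is not close therefore has regret at least $\delta/16$. For biases $\theta,\theta'\in[0,1/2]$, the Kullback--Leibler (KL) divergence between the corresponding pairs of bits is at most
\begin{equation}\label{eq:kl}
2(\theta-\theta')^2/(1-\theta'^2)\le3(\theta-\theta')^2.
\end{equation}

First consider the \emph{truncated} problem, in which the bias is $\theta(\max\{D,m/4\})$. Changing one bit of $s$ changes this bias by at most $16\delta/(\sigma m^2)$, whatever $a$ is. Let $H$ be the whole history, including the output. By \eqref{eq:kl} and the chain rule, the laws of $H$ for two strings differing in one bit have divergence at most $768T\delta^2/(\sigma^2m^4)\le1/64$. Let $s_{-i}$ denote all bits of $s$ other than $s_i$. By independence of the bits and convexity of the divergence, the mutual information satisfies
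\[
I(s;H)\le\sum_{i=1}^mI(s_i;H\mid s_{-i})\le m/64.
\]

Let $n_0=\lfloor1/(100\delta^2)\rfloor$. Let $\cE$ be the event that the output is close or that more than $n_0$ experiments are close. If $H$ were independent of $s$, each intervention in it would be close with probability at most $e^{-m/8}$, by Hoeffding's inequality. By Markov's inequality, $\cE$ would then have probability
\[
q\le(1+100\delta^2T)e^{-m/8}\le(1+\sigma^2m^4)e^{-m/8}\le e^{-m/16}
\]
for large $m$. The data processing inequality gives $\Prob(\cE)\log(1/q)\le I(s;H)+\log2$. Hence $\Prob(\cE)\le1/4+16\log2/m\le1/2$ in the truncated problem.

Next consider a \emph{hybrid} problem, which answers the first $n_0$ close experiments with the true bias and all other experiments with the truncated bias. All biases lie in $[0,\delta]$. By \eqref{eq:kl}, the divergence between the truncated and hybrid laws of $(s,H)$ is at most $3\delta^2n_0\le0.03$. By Pinsker's inequality, $\Prob(\cE)\le3/4$ in the hybrid problem.

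The hybrid and true problems assign the same probability to every pair $(s,H)$ outside $\cE$. So in the true problem the output is not close with probability at least $1/4$. The regret averaged over $s$ is at least $\delta/64$, which proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exp}}\label{sec:exp}
As before, an intervention sets inputs $X_1,\dots,X_m$ to $a$, and $s\in\{0,1\}^m$ is uniform. We give instances with two properties. For $a\ne s$, the other nodes have a fixed joint law that depends on neither $a$ nor $s$. Also, $\mu(s)=\mu(a)+1/2$ for $a\ne s$. A learner that always receives samples from this fixed law tries or outputs $s$ with probability at most $(T+1)2^{-m}$. The true run agrees with that run until $s$ is tried, so the bound follows. Indices below are taken modulo $m$.

(i) Use the equations $Z_i=Z_{i-1}\cdot\mathbf 1[X_i=s_i]$, with target $Z_m$. If $a\ne s$, the only solution is all zeros. If $a=s$, all ones is a second solution, and $\mu(s)=1/2$.

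(ii) Let $U_1,\dots,U_m$ be fair coins without parents. The node $Z_i$ takes the value $U_{i-1}\oplus U_i$ if $X_i=s_i$, and is a fair coin otherwise. A complete binary tree of XOR nodes lies above the $Z_i$. Its root, which also complements its result, is the target. For sequential updates, prescribe the order $Z$, then $U$, then the tree from the bottom up.

Under either schedule, the vector $Z^{(t)}$ at step $t$ is computed from $U^{(t-1)}$ and fresh coins. The non-input nodes at step $t$ are a fixed function of
\[
U^{(t)},\ Z^{(t)},\ Z^{(t-1)},\ \dots,\ Z^{(t-\log_2m)}.
\]
For $t\ge2+\log_2m$ these vectors are independent and their laws do not depend on $t$ or on the initial state. If $a\ne s$, the sums $U_{i-1}\oplus U_i$ in use correspond to a proper subset of the edges of a cycle, so they are independent fair coins. All the vectors are then uniform, and $\mu(a)=1/2$. If $a=s$, each of the $Z$-vectors has even parity, and $\mu(s)=1$.\qed

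\section{Conclusion}
We have shown that a causal graph reduces the search among exponentially many interventions to polynomially many experiments even when it has feedback loops and only equilibrium snapshots are observed. For asynchronous dynamics with bounded in-degree, we determined the minimax regret up to a logarithmic factor.

Two questions remain open. In the structural model, we do not know the optimal power of $C$. A target whose parents are all intervened gives an ordinary bandit with $\Theta(C)$ arms, and hence a lower bound of order $\sqrt{C/T}$, whereas our upper bound is $\tilde O(C/\sqrt T)$. It would also be useful to know for which cyclic networks the search for a disagreement can be performed efficiently.

\begin{thebibliography}{99}\small
\bibitem{acharya} J.~Acharya, A.~Bhattacharyya, C.~Daskalakis, and S.~Kandasamy. Learning and testing causal models with interventions. \emph{NeurIPS}, 2018.
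\bibitem{bongers} S.~Bongers, P.~Forr\'e, J.~Peters, and J.~M.~Mooij. Foundations of structural causal models with cycles and latent variables. \emph{Ann. Statist.}, 2021.
\bibitem{bresler} G.~Bresler and D.~Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. \emph{Ann. Appl. Probab.}, 2019.
\bibitem{dettmer} S.~L.~Dettmer, H.~C.~Nguyen, and J.~Berg. Network inference in the non-equilibrium steady state. arXiv:1607.07715, 2016.
\bibitem{du} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021.
\bibitem{elahi} M.~Q.~Elahi, M.~Kocaoglu, and M.~Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.
\bibitem{feng} S.~Feng and W.~Chen. Combinatorial causal bandits. \emph{AAAI}, 2023.
\bibitem{skeleton} S.~Feng, N.~Xiong, and W.~Chen. Combinatorial causal bandits without graph skeleton. arXiv:2301.13392, 2023.
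\bibitem{ferradini} C.~Ferradini, V.~Gitton, and V.~Vilasini. Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171, 2025.
\bibitem{hansen} L.~P.~Hansen and J.~A.~Scheinkman. Back to the future: Generating moment implications for continuous-time Markov processes. \emph{Econometrica}, 1995.
\bibitem{hyttinen} A.~Hyttinen, F.~Eberhardt, and P.~O.~Hoyer. Learning linear cyclic causal models with latent variables. \emph{JMLR}, 2012.
\bibitem{jiang} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~E.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
\bibitem{llr} F.~Lattimore, T.~Lattimore, and M.~D.~Reid. Causal bandits: Learning good interventions via causal inference. \emph{NeurIPS}, 2016.
\bibitem{linzner} D.~Linzner and H.~Koeppl. Active learning of continuous-time Bayesian networks through interventions. arXiv:2105.14742, 2021.
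\bibitem{liu} Q.~Liu, P.~Netrapalli, C.~Szepesv\'ari, and C.~Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. \emph{STOC}, 2023.
\bibitem{lorch} L.~Lorch, A.~Krause, and B.~Sch\"olkopf. Causal modeling with stationary diffusions. \emph{AISTATS}, 2024.
\bibitem{nodelman} U.~Nodelman, C.~R.~Shelton, and D.~Koller. Continuous time Bayesian networks. \emph{UAI}, 2002.
\bibitem{rajaraman} N.~Rajaraman, Y.~Han, J.~Jiao, and K.~Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. \emph{Ann. Statist.}, 2024.
\bibitem{shah} M.~Shahverdikondori, J.~Etesami, and N.~Kiyavash. Graph learning is suboptimal in causal bandits. \emph{AISTATS}, 2026.
\bibitem{sparso} J.~Spars{\o} and S.~Furber, editors. \emph{Principles of Asynchronous Circuit Design}. Kluwer, 2001.
\bibitem{sun} W.~Sun, N.~Jiang, A.~Krishnamurthy, A.~Agarwal, and J.~Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. \emph{COLT}, 2019.
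\bibitem{varici} B.~Var{\i}c{\i}, K.~Shanmugam, P.~Sattigeri, and A.~Tajer. Causal bandits for linear structural equation models. \emph{JMLR}, 2023.
\bibitem{xiong} N.~Xiong and W.~Chen. Combinatorial pure exploration of causal bandits. \emph{ICLR}, 2023.
\bibitem{yabe} A.~Yabe, D.~Hatano, H.~Sumita, S.~Ito, N.~Kakimura, T.~Fukunaga, and K.~Kawarabayashi. Causal bandits with propagating inference. \emph{ICML}, 2018.
\end{thebibliography}
\end{document}
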